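\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trho}{\tilde\rho}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Ber}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Ent}{Ent}

\title{Dynamic Convex Risk Measures\\ at Almost Linear Simulation Cost}
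\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic risk measure over $T$ periods is a nest of $T$ nonlinear conditional expectations, and existing simulation methods for general state spaces have a cost exponential in $T$. We show that, when the total cost is bounded, $T^{1+o(1)}$ simulated transitions suffice at any fixed accuracy for every law-invariant convex risk measure with a second-order expansion at constants. No critic, density or regularity of the environment is needed. For the dynamic penalized CVaR of Coache and Jaimungal, we estimate both the value and the per-period policy gradient to accuracy $\eps$ with $T^{2+\eta}\eps^{-2-\eta}$ transitions, for any $\eta>0$. Finally, we prove that the second-order condition is the right one. For shortfall risk, a jump in the second derivative of the loss at zero rules out every polynomial bound of fixed degree, and a jump in the first derivative forces exponential cost.
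\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Dynamic Risk Measures $\cdot$ Nested Simulation $\cdot$ Policy Gradient $\cdot$ Query Complexity

\section{Introduction}

Model-free reinforcement learning (RL) rests on a simple fact. An agent with a simulator can estimate the expected cost of a policy by averaging over episodes. If an episode has $T$ periods and its total cost is bounded, this takes $O(T\eps^{-2})$ transitions at accuracy $\eps$, however large or irregular the state space is.

A risk-sensitive agent who wants \emph{time-consistent} decisions replaces the expectation by a \emph{dynamic risk measure}, which applies a one-step risk measure $\rho$ recursively. Averaging over episodes no longer works, and sampling inner transitions at every state produces a tree of exponential size. \citet{CJ} bring dynamic \emph{convex} risk measures to RL. They simulate one layer of inner transitions and let a neural network stand in for the rest of the tree, so their accuracy depends on how well that network fits the value function. The first open direction they name is an efficient method for large problems in which simulation is costly. Behind it lies a basic question: \emph{how many transitions does it take to evaluate the dynamic risk of a policy?}

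We show that the answer depends on how $\rho$ prices small risks, and that for a broad class of convex risk measures the nesting is almost free. Our contributions are the following.
\begin{enumerate}
\item[(i)] If $\rho$ has a second-order expansion at constants, then $T^{1+o(1)}$ transitions suffice at every fixed accuracy (Theorem~\ref{thm:main}). A single episode already takes $T$.
\item[(ii)] For the penalized conditional value-at-risk (CVaR) of \citet{CJ}, the value and the per-period policy gradient can be estimated with $T^{2+\eta}\eps^{-2-\eta}$ transitions (Theorem~\ref{thm:cvar}).
\item[(iii)] If the second-order risk aversion of $\rho$ depends on the skewness of the risk, then no polynomial in $T$ of fixed degree suffices at all accuracies (Theorem~\ref{thm:lower}).
\item[(iv)] For shortfall risk with a loss that has one-sided second-order expansions at zero, the cost is almost linear if and only if the two expansions agree (Corollary~\ref{cor:shortfall}).
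\end{enumerate}
Every law-invariant coherent risk measure other than the mean needs exponentially many transitions. The passage from coherent to convex risk measures is therefore what makes dynamic risk tractable: any positive entropy penalty takes the dynamic CVaR from exponential to almost linear cost.

The idea behind (i) is as follows. On small moves of the value function, $\rho$ is close to an entropic risk measure, whose nesting collapses to a single expectation. Inner simulation is then needed only at large moves, and a bounded value function makes few of them. The difficulty is that we know neither the value function nor when it moves, and we cannot afford to inspect every period.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:rl} and~\ref{sec:risk} introduce the simulation model and the risk measures, and Section~\ref{sec:setup} states the problem. Section~\ref{sec:algo} builds the almost linear algorithm, Section~\ref{sec:cvar} treats the penalized CVaR, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} discusses limitations.

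\section{Related Work}\label{sec:related}

Dynamic programming with Markov risk measures is due to \citet{Rus}. Policy gradients are developed by \citet{Tamar} in the coherent case and by \citet{CJ} in the convex case. \citet{CJC} remove the inner transitions for a class of spectral risk measures by means of elicitability, and still rely on a fitted critic. \citet{Du} find an exponential dependence on the horizon in online learning with the iterated CVaR. Among convex risk measures, exact collapse of the nest is essentially limited to the entropic family \citep{KS}.

The closest results without function approximation concern \emph{repeatedly nested expectations} \citep{Rainforth}. \citet{SW} reach cost $O(\eps^{-2})$ at fixed depth, and point out that the cost of their estimator grows exponentially with the depth. \citet{Sen} treat values and gradients, with nested risk measures among their applications. For fixed $T$, their value estimator needs $O(\eps^{-2})$ scenarios for smooth integrands and $O(\eps^{-2}\log(1/\eps)^{2T-2})$ for Lipschitz ones. Bounds polynomial in the depth are known for other recursions. \citet{BJK} obtain them when the nonlinearity in each period shrinks with the time step, and \citet{CG} solve optimal stopping with $T^{O(1/\eps)}$ samples at fixed $\eps$. Here the same $\rho$ acts at full strength in every period. We know of no earlier subexponential bound in this setting outside the entropic family.

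Our proofs borrow several tools. The expansion we assume combines the risk premium of \citet{Pratt} with the local utility of \citet{Machina}, and the distinction between first- and second-order risk aversion is from \citet{SS}. The exponential transform and the convexity argument of Lemma~\ref{lem:stab} have counterparts for quadratic backward equations \citep{Kob,BH}. We use inverse probability weights \citep{HT}, estimated by geometric resampling \citep{NB}. Section~\ref{sec:cvar} uses multilevel Monte Carlo \citep{Giles}, the Poisson estimator \citep{Beskos}, particle splitting, and the recursion from accuracy $\eps$ to $\sqrt\eps$ that \citet{Grill} introduced for discounted entropy-regularized planning. The proof of Theorem~\ref{thm:lower} combines Lindeberg's replacement method with a simulation argument in the style of \citet{GLSS}.

\section{Reinforcement Learning with a Simulator}\label{sec:rl}

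Consider a Markov decision process with arbitrary measurable state and action spaces, a fixed initial state and a fixed randomized policy. In period $t\in\{0,\dots,T-1\}$ the agent is in state $s_t$, draws an action $a_t$, moves to $s_{t+1}$ and pays $c_t$. A \emph{history} $x$ records all of this up to some period $|x|$, and $x_0$ is the initial history. We write $x^-$ for the parent of $x$, with $x_0^-=x_0$, and $x'$ for a random one-period extension of $x$. Conditioning on $x$ is denoted by $\E_x$ and $\PP_x$.

We assume that the total cost $Z=\sum_t c_t$ lies in $[0,B]$, where $B$ is fixed throughout. An \emph{instance} consists of a horizon, a process and a policy with this property. The agent does not know the transition law or the cost function. One \emph{call} to the simulator takes a history generated earlier and returns an independent draw of $x'$. This is the access used in the nested simulation of \citet{CJ}. A \emph{continuation} of $x$ is a sequence of successive extensions, and takes at most $T$ calls.

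\section{Risk Measures}\label{sec:risk}

\subsection{Static Setting}

Throughout, $\rho$ is a law-invariant convex risk measure on the bounded random costs of an atomless space. Thus $\rho$ is monotone and convex, $\rho(X+m)=\rho(X)+m$, and we normalize $\rho(0)=0$. We use the standard fact that such a map is monotone for the convex order \citep{JST,FS}. That is, $\rho(X)\le\rho(Y)$ whenever $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. In particular $\rho(X)\ge\E X$.

\begin{assumption}\label{ass:main}
There is a convex nondecreasing function $\ell:\R\to\R$, with $\ell(u)=u+\gamma u^2/2+o(u^2)$ as $u\to0$ for some $\gamma\ge0$, such that
\begin{equation}\label{eq:expansion}
\rho(X)=\E X+\E\,\ell(X-\E X)+o(\Var X)\qquad\text{as }\Var X\to0,
\end{equation}
uniformly over $|X|\le M$, for every $M$.
\end{assumption}

The assumption places no smoothness requirement on $\rho$ away from constants, and it is preserved by convex combinations. The main examples are the \emph{shortfall risk} \citep{FS} and the \emph{optimized certainty equivalent} \citep{BT} of a convex nondecreasing loss $\ell$:
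\[
\mathrm{SR}_\ell(X)=\inf\{m:\E\ell(X-m)\le0\},\qquad
\mathrm{OCE}_\ell(X)=\inf_m\{m+\E\ell(X-m)\}.
\]
They include the entropic risk $\Ent_\gamma(X)=\gamma^{-1}\log\E e^{\gamma X}$ (with $\Ent_0=\E$), the monotone mean--variance risk, and the penalized CVaR of Section~\ref{sec:cvar}.

\begin{proposition}\label{prop:examples}
Let $\ell$ be continuous, with $\ell(u)=u+\gamma u^2/2+o(u^2)$.
\begin{enumerate}
\item[(a)] If $u\ell(u)>0$ for $u\ne0$, then any root $m$ of $\E\ell(X-m)=0$ has the expansion \eqref{eq:expansion}.
\item[(b)] If $\ell$ is convex and nondecreasing and $\gamma>0$, then so does $\mathrm{OCE}_\ell(X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be centered with variance $\sigma^2$, and write $\ell(u)=u+u^2k(u)$ with $k$ continuous. For $m=O(\sigma)$,
\begin{equation}\label{eq:k}
\E[(X-m)^2k(X-m)]=\E\ell(X)+k(0)m^2+o(\sigma^2).
\end{equation}
Indeed, the remainder is $\E[X^2(k(X-m)-k(X))]+\E[(m^2-2mX)(k(X-m)-k(0))]$. Its first term is $o(\sigma^2)$ by uniform continuity, and its second by the Cauchy--Schwarz inequality.

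In (a), the sign condition keeps $m$ in the range of $X$ and gives $m\to0$ as $\sigma\to0$. Since $m$ equals the left side of \eqref{eq:k}, we have $|m|\le C(\sigma^2+m^2)$. Hence $m=O(\sigma^2)$, and \eqref{eq:k} applies. In (b), $\mathrm{OCE}_\ell(X)$ is the minimum of the left side of \eqref{eq:k} over $m$ in the range of $X$. As $k>0$, a minimizer satisfies $\sigma^2+m^2\le C\sigma^2$, and \eqref{eq:k} applies again.
\end{proof}

\subsection{Dynamic Setting}

Following \citet{Rus} and \citet{CJ}, the \emph{value function} is defined by
\begin{equation}\label{eq:dpe}
V(x)=Z(x)\quad\text{if }|x|=T,\qquad V(x)=\rho\big(V(x')\mid x\big)\quad\text{if }|x|<T.
\end{equation}
By translation invariance, $V(x)$ is the cost paid so far plus the usual risk-to-go. It lies in $[0,B]$, and $V(x_0)$ is the dynamic risk of the policy.

The next lemma shows that one-step errors proportional to the variance do not accumulate with the horizon. Let $\mathcal X_B$ be the set of random variables whose range has length at most $B$.

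\begin{lemma}[Stability]\label{lem:stab}
Let Assumption~\ref{ass:main} hold. Then $\rho$ is uniformly continuous in $L^1$ on $[0,B]$-valued variables. Moreover, there is a constant $C$, depending only on $\rho$ and $B$, with the following property. Let $\trho$ be law invariant, monotone and translation invariant on $\mathcal X_B$, with $|\trho(X)-\rho(X)|\le\tau\Var X$. Then its value function satisfies $|\tilde V-V|\le C\tau$ on every instance.
\end{lemma}

\begin{proof}
For every $M$ there is $L_M$ such that $\rho(X)\le\E X+L_M\Var X$ for $|X|\le M$. This follows from \eqref{eq:expansion} for small variances, and from $\rho(X)\le\E X+2M$ otherwise. For $X,Y\in[0,B]$ and $a\in(0,1)$, convexity gives
\[
\rho(X)\le(1-a)\rho\Big(\frac{Y}{1-a}\Big)+a\rho\Big(\frac{X-Y}{a}\Big)
\le\rho(Y)+aB+\Big(1+\frac{BL_{B/a}}{a}\Big)\E|X-Y|,
\]
which proves uniform continuity.

Let $\phi(u)=-s(B-u)^2$, where $s\in(0,1]$ satisfies $2sB\le1$ and $8sB^2L_{B^2}\le1$. On $[0,B]$ this function is nondecreasing and $2sB$-Lipschitz. Thus, for $X\in[0,B]$,
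\[
\rho(\phi(X))\le\phi(\E X)-s\Var X+4s^2B^2L_{B^2}\Var X\le\phi(\rho(X))-\tfrac s2\Var X.
\]
We may assume $a:=2\tau/s\le1$. Put $\Phi(u)=(1-a)u+a\phi(u)$. By convexity, $\rho(\Phi(X))\le\Phi(\rho(X))-\tau\Var X$. Since $\Phi$ is $1$-Lipschitz,
\[
\trho(\Phi(X))\le\Phi(\rho(X))\qquad\text{and}\qquad\rho(\Phi(X))\le\Phi(\trho(X)).
\]
Also $u-C\tau\le\Phi(u)\le u$ on $[0,B]$. Backward induction now yields $\tilde V\le\Phi(V)+C\tau$ and $V\le\Phi(\tilde V)+C\tau$.
\end{proof}

\section{Problem Setup}\label{sec:setup}

\begin{definition}
The \emph{simulation cost} $N_\rho(T,\eps)$ is the least $N$ for which some randomized algorithm, on every instance with horizon $T$, makes at most $N$ calls and returns $V(x_0)$ within $\eps$ with probability at least $3/4$.
\end{definition}

Keeping $B$ fixed as $T$ grows describes, for example, a bounded position with a fixed maturity that is rebalanced more and more often. Some such normalization is necessary. Even for $\Ent_1$, a cost $B$ incurred with probability $e^{-B}$ changes the risk by a constant, so the dependence on $B$ is at least exponential.

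Our algorithms use subroutines that are accurate only with high probability, and we handle them all in the same way. Taking the median of $O(\log(1/\zeta))$ runs reduces the failure probability to $\zeta$. For the analysis, we project each output onto the interval in which it is meant to lie, and call the result an \emph{oracle}. A $\delta$-oracle always has error at most $\delta$, and uses fresh randomness each time. The true and the projected runs coincide unless some projection is active. This has probability at most $\zeta$ times the expected number of oracle invocations in the projected run. A bound on the expected cost of that run becomes a worst-case bound if we stop at twenty times the bound, which adds $1/20$ to the failure probability.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the instance, and in particular not on $T$.

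\section{An Almost Linear Algorithm}\label{sec:algo}

\begin{theorem}[Almost linear cost]\label{thm:main}
Let Assumption~\ref{ass:main} hold. For all $\eps,\eta>0$ there is $C=C(\rho,B,\eps,\eta)$ such that
\[
N_\rho(T,\eps)\le C\,T^{1+\eta}\qquad\text{for all }T.
\]
The same bound holds for estimating $V(x)$ at any given history $x$.
\end{theorem}

The proof has three parts. We first replace $\rho$ by a map that is exactly entropic on small moves. We then show how to sum over the large moves of a function that we can already estimate. Finally, we raise the cost from $0$ to $Z$ in a bounded number of stages, and use each value function to locate the large moves of the next.

\subsection{A Normal Form}

\begin{lemma}\label{lem:normal}
For every $\tau>0$ there are a law-invariant, translation invariant map $\trho$ on $\mathcal X_B$, a function $g$, and constants $c,\kappa,\tilde\gamma,\Lambda>0$ such that, for $X,Y\in\mathcal X_B$:
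\begin{enumerate}
\item[(a)] $|\trho(X)-\rho(X)|\le\tau\Var X$, and $\trho$ is uniformly $L^1$-continuous on $[0,B]$-valued variables;
\item[(b)] $\trho(X)-\trho(Y)\ge c\,\E[X-Y]$ if $X\ge Y$;
\item[(c)] $g$ has slopes in $[c,1/c]$ on $[-B,B]$, and $g(u)=(e^{\tilde\gamma u}-1)/\tilde\gamma$ for $|u|\le\kappa$;
\item[(d)] $\E\,g(X-\trho(X))=0$ if the standard deviation $\sd(X)$ is at most $\kappa$;
\item[(e)] $\E\,e^{\pm\Lambda(X-\trho(X))}\ge1$ for both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_1=(1-a)\rho+a\Ent_1$, with $a>0$ so small that $|\rho_1-\rho|\le\frac\tau2\Var$ on $\mathcal X_B$. Then $\rho_1$ satisfies (b) with constant $ae^{-B}$. It also satisfies Assumption~\ref{ass:main}, with $\ell_1(u)=(1-a)\ell(u)+a(e^u-1)$ and a coefficient $\tilde\gamma>0$. Writing $\med$ for the median of three numbers, set
\[
g(u)=\med\big(\ell_1(u)-b,\ (e^{\tilde\gamma u}-1)/\tilde\gamma,\ \ell_1(u)+b\big).
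\]
This function satisfies (c). Since the middle entry is $\ell_1(u)+o(u^2)$, we can choose $b>0$ so small that $|g(u)-\ell_1(u)|\le\frac\tau4u^2$ for all $u$.

Let $m(X)$ be the root of $\E g(X-m)=0$. Subtracting the equations for $X$ and $Y$ gives $m(X)-m(Y)=\E[S(X-Y)]/\E S$, where $S\in[c,1/c]$ is a difference quotient of $g$. So $m$ is Lipschitz in $L^1$ and satisfies (b) with constant $c^2$. By Proposition~\ref{prop:examples}(a), there is $v>0$ such that $|m(X)-\rho_1(X)|\le\frac\tau2\Var X$ whenever $\Var X\le v$. Then
\[
\trho=\med\big(\rho_1-\tau v/2,\ m,\ \rho_1+\tau v/2\big)
\]
satisfies (a), (b) and (d), after decreasing $c$ and $\kappa$.

For (e), let $\Delta=X-\trho(X)$. If $\Lambda$ is large, then $\pm g(u)\le(e^{\pm\Lambda u}-1)/\Lambda$ on $[-B,B]$. This follows from the formula for $g$ when $|u|\le\kappa$. Elsewhere it holds because $g$ is bounded, bounded away from zero, and has the sign of $u$. So (d) gives (e) when $\sd(X)\le\kappa$. Otherwise $\E|\Delta|\ge\kappa^2/B$. Comparing $\Delta_+$ with $\Delta$ and with $0$ in (b) gives $\trho(\Delta_+)\ge\frac c2\E|\Delta|$, and likewise $\trho(-\Delta_-)\le-\frac c2\E|\Delta|$. By uniform continuity, $\E\Delta_\pm\ge c'>0$. Therefore $\E e^{\pm\Lambda\Delta}\ge\Lambda\E\Delta_\pm\ge1$ once $\Lambda\ge1/c'$.
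\end{proof}

\subsection{Search for Large Moves}

Fix $\trho$ as in Lemma~\ref{lem:normal}. A \emph{field} $f$ assigns to every instance a measurable function of its histories. We require that $\|f\|$, the supremum of $|f|$ over all instances and histories, is finite.

\begin{definition}
A field $f$ is \emph{cheap} if, for all $\eps,\eta>0$, some algorithm returns $f(x)$ within $\eps$ with probability at least $3/4$, on every instance and at every history, using $O(T^{1+\eta})$ calls.
\end{definition}

Define $f^-(x)=f(x^-)$ and
\[
\sP f(x)=\E_xf(x'),\qquad\sG f(x)=\E_x\sum_{t>|x|}f(x_t),
\]
where $(x_t)$ is a continuation of $x$. Both vanish at terminal histories.

Cheap fields are clearly closed under uniform limits, under continuous functions of finitely many of them, and under $f\mapsto f^-$. They include $x\mapsto\E_xe^{\lambda Z}$. If $f$ is cheap, so is $\sP f$, and so is $x\mapsto\trho(f(x')\mid x)$ when $f\in[0,B]$. For both, it suffices to estimate $f$ at a bounded number $n$ of children. The empirical law of $n$ samples in $[0,B]$ is within $B/\sqrt n$ of the true law in expected $1$-Wasserstein distance, and Lemma~\ref{lem:normal}(a) applies.

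The operator $\sG$ is different. A direct estimate evaluates $f$ in all $T$ periods, so each use multiplies the cost by $T$. The next lemma avoids this factor. Bisection along an episode is not enough, because a large move may be undone before the next inspected period. We show that each move has a fair chance of staying visible, and we correct exactly for the moves that do not.

\begin{lemma}[Search]\label{lem:search}
Let $U$ be a cheap field with values in $[0,B]$, and suppose that for some $\Lambda>0$ both $e^{\Lambda U}$ and $e^{-\Lambda U}$ are submartingales. Let $f$ be a cheap field that vanishes wherever $|U-U^-|<r_*$, for some $r_*>0$. Then $\sG f$ is a cheap field.
\end{lemma}

\begin{proof}
We first record two properties of $U$.

\emph{Large moves are rare.} Fix $r>0$ and any deterministic grid of periods. Let $n$ be the number of grid intervals over which $U$ moves by at least $r$ along a continuation. The submartingale $S=e^{\Lambda U}$ satisfies $\E(S_t-S_s)^2\le\E[S_t^2-S_s^2]$ for $s<t$. So $\E n\le C_r:=e^{2\Lambda B}/(\Lambda r)^2$ from every starting history. Conditioning on the end of each such interval gives $\E n^2\le C_r(1+2C_r)$. In particular, $\sG f$ is bounded.

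\emph{Large moves persist.} For $u\in[0,B]$, the process $\cosh(\Lambda(U-u))$ is a submartingale. Hence, if $|U(y)-u|\ge r/4$, then in any later period $t$,
\begin{equation}\label{eq:persist}
\PP_y\big(|U(y_t)-u|\ge r/5\big)\ge\frac{\cosh(\Lambda r/4)-\cosh(\Lambda r/5)}{\cosh(\Lambda B)}>0.
\end{equation}

\emph{Blocks.} Fix a history $x$ and an integer $K$, and let $b=\lceil T^{1/K}\rceil$. Append idle periods, in which $U$ is constant and $f=0$, so that exactly $b^K$ periods follow $x$. Split them into consecutive \emph{$k$-blocks} of length $b^k$, for $0\le k\le K$. Put $r_k=16^{-k}r_*/4$. A $k$-block is \emph{active} along a path if the values of $U$ at its two ends differ by at least $r_k$. Let $\hat U$ be a $\delta$-oracle for $U$ with $\delta=r_K/64$, and let $\hat f$ be an $\eps'$-oracle for $f$ with $\eps'\le1$.

We construct randomized procedures $F_0,\dots,F_K$. The input of $F_k$ is a history that ends with a $k$-block. For every input:
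\begin{enumerate}
\item[(P1)] $F_k=0$ unless that block is active, and $\E F_k^2\le C_k$;
\item[(P2)] in expectation, $F_k$ uses at most $C_kb$ oracle invocations and $C_k$ continuations.
\end{enumerate}
Let $F_0(y)=\hat f(y)\,\one\{|\hat U(y)-\hat U(y^-)|\ge r_*/2\}$. It satisfies (P1) and (P2). Moreover, $F_0=f=0$ on inactive steps, and $|F_0-f|\le\eps'$ on active steps.

Given $F_k$, write $r=r_k$. Let $y_0,\dots,y_b$ be the prefixes of the input of $F_{k+1}$ at the boundaries of the $k$-blocks inside its last $(k+1)$-block. The procedure is the following.
\begin{enumerate}
\item Draw $u_i=\hat U(y_i)$, and let $\sigma$ be the first index with $|u_\sigma-u_0|\ge r/3$. If there is none, return $0$.
\item Say that a history $y$ at the end of the $(k+1)$-block \emph{passes} if a fresh estimate satisfies $|\hat U(y)-u_0|\ge r/8$. If $y_b$ does not pass, return $0$.
\item Draw independent continuations of $y_\sigma$ to the end of the $(k+1)$-block until one passes. Let $N$ be their number.
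\item Draw one more continuation $\tilde y_\sigma=y_\sigma,\tilde y_{\sigma+1},\dots,\tilde y_b$, and return $N\sum_{i=\sigma}^bF_k(\tilde y_i)$.
\end{enumerate}

If $y_b$ passes, then $|U(y_b)-U(y_0)|\ge r/8-2\delta\ge r_{k+1}$, so the $(k+1)$-block is active. Let $v$ be the probability that a continuation passes, given $\mathcal H=(y_\sigma,u_0,\dots,u_\sigma)$. We have $|U(y_\sigma)-U(y_0)|\ge r/3-2\delta\ge r/4$ and $r/5-2\delta\ge r/8$. So $v$ is bounded below by \eqref{eq:persist}, and $N$ has bounded second moment. The sum in step 4 is conditionally independent of $N$, and its second moment is bounded because active blocks are rare. This proves (P1).

For (P2), in step 4 we run $F_k$ only on the blocks whose freshly estimated move is at least $r/2$. The other blocks are inactive, so the output is unchanged. The selected blocks have true moves of at least $r/4$, so their expected number is bounded.

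\emph{Unbiasedness.} Suppose that $y_1,\dots,y_b$ is itself a continuation of $y_0$. Then $\sigma$ is a stopping time for the sequence $(y_i,u_i)$. Given $\mathcal H$, the indicator that $y_b$ passes, the number $N$ and the sum in step 4 are independent, and the first two have means $v$ and $1/v$. Every block with index below $\sigma$ is inactive, since its move is less than $2r/3+2\delta<r$. The same holds for all blocks if $\sigma$ does not exist. Therefore
\[
\E_{y_0}F_{k+1}(y_b)=\E_{y_0}\sum_{i=1}^bF_k(y_i).
\]
Summing over blocks and iterating, we find that $F_K$, applied to a continuation of $x$, has mean $\E_x\sum_{t>|x|}F_0(x_t)$. This is within $C_{r_0}\eps'$ of $\sG f(x)$.

Choose $\eps'$ small and average a bounded number of copies. This estimates $\sG f(x)$ to any fixed accuracy with $O(b)$ oracle invocations and $O(1)$ continuations. With failure probabilities of order $1/b$, the cost is $O(T^{1+1/K+\eta}\log(2T))$. Since $K$ and $\eta$ are arbitrary, $\sG f$ is cheap.
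\end{proof}

\subsection{Value Function Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:stab} and~\ref{lem:normal}, the value function of $\rho$ is a uniform limit of value functions of maps $\trho$ in normal form. It suffices to show that each of these is cheap. After a change of monetary unit, $\tilde\gamma=1$.

For $\lambda\in[0,1]$, let $V^\lambda$ be the value function of $\trho$ with total cost $\lambda Z$. Then $V^0=0$ and $\|V^\lambda-V^{\lambda_0}\|\le B|\lambda-\lambda_0|$. So it is enough to prove the following claim.
\begin{quote}
If $U=V^{\lambda_0}$ is cheap and $\|V^\lambda-U\|\le\kappa/4$, then $W^*=e^{V^\lambda}$ is cheap.
\end{quote}

\emph{Step 1: flags.} Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\kappa/4]$ and to $1$ on $[\kappa/2,\infty)$. Define the cheap fields
\[
\omega(x)=\vartheta\big(\sd_x(U(x'))\big),\qquad\chi_0=\vartheta(|U-U^-|),\qquad\chi=\omega^-+(1-\omega^-)\chi_0.
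\]
By Lemma~\ref{lem:normal}(e), Lemma~\ref{lem:search} applies to $U$. So $\sG(\chi_0f)$ is cheap for every cheap $f$. The same holds for $\sG(\omega^-f)$. Indeed, let $\chi_1=\vartheta(4|U-U^-|)$. Wherever $\omega>0$ we have $\E_x(U(x')-U(x))^2\ge\kappa^2/16$, and hence $\sP\chi_1\ge c_1:=3\kappa^2/(64B^2)$. Thus
\[
\sG(\omega^-f)=\sG(\chi_1h^-),\qquad h=\frac{\omega\,\sP f}{\max(\sP\chi_1,c_1)}.
\]

With $c$ from Lemma~\ref{lem:normal}, put $M=(B+1)/c$, $\sJ f=\chi(f+Mf^-)$ and $\sA=\sG\sJ$. We have shown that $\sA$ is a bounded positive operator on fields, and that it preserves cheapness.

\emph{Step 2: $(I+\sA)^{-1}$ preserves cheapness.} Let $s\in[0,1]$. The equation $f+s\sA f=h$ says that $e=h-f$ vanishes at terminal histories and otherwise satisfies
\[
(1+sM\sP\chi)\,e=\sP\big[(1-s\chi)e+s\sJ h\big].
\]
This determines $e$ by backward induction, and expresses $e(x)$ as a weighted average of $e(x')$, $h(x')$ and $h(x)$. So $\|e\|\le\|h\|$, and $R_s=(I+s\sA)^{-1}$ has norm at most $2$. If $4|s'-s|\,\|\sA\|\le1$, the series
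\[
R_{s'}=\sum_{n\ge0}\big((s-s')R_s\sA\big)^nR_s
\]
converges in norm. Starting from $R_0=I$, finitely many such steps show that $R_1$ preserves cheapness.

\emph{Step 3: a fixed point equation.} For a field $W>0$ with $\sup W\le e^B\inf W$, define
\[
\mathcal R W(x)=\exp\trho\big(\log W(x')\mid x\big),\qquad\psi(w,w')=w\big(1+M+g(\log(w'/w))\big),
\]
\[
\Psi(W)=\omega^-\big(\mathcal RW+MW\big)^-+(1-\omega^-)\chi_0\,\psi(W^-,W).
\]
At every nonterminal history, $W^*=\mathcal RW^*$. If $\omega(x)<1$, then $\sd_x(V^\lambda(x'))\le\kappa$, so $\E_xg(V^\lambda(x')-V^\lambda(x))=0$. If in addition $\chi_0(x')<1$, then $|V^\lambda(x')-V^\lambda(x)|\le\kappa$, and there $g$ is exponential. Hence, where $\omega(x)<1$,
\[
(1+M\sP\chi_0)W^*=\sP\big[(1-\chi_0)W^*+\chi_0\psi(W^{*-},W^*)\big].
\]
Averaging this with $(1+M)W^*=\mathcal RW^*+MW^*$, with weights $1-\omega$ and $\omega$, shows that $u=W^*$ solves
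\begin{equation}\label{eq:linear}
(1+M\sP\chi)\,u=\sP\big[(1-\chi)u+h\big]\qquad\text{at nonterminal histories}
\end{equation}
with $h=\Psi(W^*)$.

Let $\sL h$ be the solution of \eqref{eq:linear} with terminal values $0$. It is a positive linear function of $\sP h$. Let $w$ be the solution with $h=0$ and terminal values $e^{\lambda Z}$. Then $W^*$ is a fixed point of
\[
\mathcal TW=w+\sL\Psi(W).
\]
Equation \eqref{eq:linear} can be written $u=\sP u+\sP[h-\sJ u]$. Summing over periods gives
\[
(I+\sA)\,\mathcal TW=\E_xe^{\lambda Z}+\sG\Psi(W).
\]
By Steps 1 and 2, $\mathcal TW$ is cheap whenever $W$ is cheap with values in $[1,e^B]$.

\emph{Step 4: uniform convergence.} Let $\sQ=\sL\sJ$. The constant $1$ solves \eqref{eq:linear} with $h=\sJ1$. So $1-\sQ1$ solves it with $h=0$ and terminal values $1$, and
\begin{equation}\label{eq:w}
0\le1-\sQ1\le w\le e^B(1-\sQ1).
\end{equation}
As above, $(I+\sA)\sQ=\sA$. Iterating gives $\sA1\ge\sum_{j=1}^n\sQ^j1\ge n\sQ^n1$. For a fixed integer $n\ge\max(1,2\|\sA\|)$, we conclude that
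\begin{equation}\label{eq:half}
\sum_{j<n}\sQ^jw\ge1-\sQ^n1\ge\tfrac12.
\end{equation}

The map $\Psi$ is positively homogeneous, and $\Psi(1)=\sJ1$. On the convex cone $e^{-B}\le w'/w\le e^B$, the slopes of $\psi$ in $w$ and $w'$ are at least $1$ and $ce^{-B}$. Together with Lemma~\ref{lem:normal}(b), this gives $c_2\in(0,1]$ such that $\sP[\Psi(W)-\Psi(\bar W)]\ge c_2\sP\sJ(W-\bar W)$ for all admissible $W\ge\bar W$ with values in $[e^{-B},e^{2B}]$. Thus
\begin{equation}\label{eq:mono}
\mathcal TW-\mathcal T\bar W\ge c_2\sQ(W-\bar W)\ge0.
\end{equation}
By \eqref{eq:w} and \eqref{eq:mono}, the iterates $W_i=\mathcal T^i1$ stay in $[1,e^B]$. They are therefore cheap.

Suppose that $W_i\le rW^*$ with $r\in[1,e^B]$, and put $d_j=rW^*-W_{i+j}$. Homogeneity gives $rW^*=\mathcal T(rW^*)+(r-1)w$. Hence $d_{j+1}\ge(r-1)w+c_2\sQ d_j\ge0$, and \eqref{eq:half} yields
\[
d_n\ge\tfrac12(r-1)c_2^n\ge\tfrac12(r-1)c_2^ne^{-B}\,W^*.
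\]
So $r-1$ shrinks by a fixed factor every $n$ iterations. If instead $W_i\ge rW^*$ with $r\in[e^{-B},1]$, the same argument with $d_j=W_{i+j}-rW^*$ shrinks $1-r$. It follows that $\|W_i-W^*\|\to0$, and $W^*$ is cheap.
\end{proof}

\section{The Dynamic Penalized CVaR}\label{sec:cvar}

Theorem~\ref{thm:main} does not control the dependence on $\eps$. We now do so for the convex, non-coherent risk measure used in the experiments of \citet{CJ}. For $\alpha\in(0,1)$ and $\beta>0$, it is
\begin{equation}\label{eq:pcvar}
\rho(X)=\sup\big\{\E[\xi X]-\beta\,\E[\xi\log\xi]:\ 0\le\xi\le1/\alpha,\ \E\xi=1\big\}.
\end{equation}
For gradients we use their bounded score condition, stated for one coordinate $\theta$ of the policy parameter.

\begin{assumption}\label{ass:score}
The policy has a positive density $\pi^\theta(a\mid s)$, known to the agent and continuously differentiable in $\theta$, with $|\partial_\theta\log\pi^\theta|\le1$.
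\end{assumption}

\begin{theorem}[Value and gradient]\label{thm:cvar}
Let $\rho$ be given by \eqref{eq:pcvar}. For every $\eta>0$ there is $C=C(\alpha,\beta,B,\eta)$ such that
\[
N_\rho(T,\eps)\le C\,T^{2+\eta}\eps^{-2-\eta}\qquad\text{for all $T$ and all }\eps\in(0,1).
\]
Under Assumption~\ref{ass:score}, $V(x_0)$ is differentiable in $\theta$, and the same number of calls suffices to estimate $T^{-1}\partial_\theta V(x_0)$ within $\eps$ with probability $3/4$.
\end{theorem}

The exponent $2$ of $1/\eps$ cannot be improved, as one sees from a Bernoulli cost with $T=1$. The rest of this section proves the theorem. We rescale so that $\beta=1$, and put $k=\log(1/\alpha)$ and $W=e^V$.

\subsection{A Branching Estimator}

For nonterminal $x$, the function $h_x(u)=\E_x\min(e^{V(x')-u},1/\alpha)$ is continuous and nonincreasing, and equals $1$ at some $m(x)\in[0,B]$. Define
\[
D(x')=V(x')-m(x),\qquad Y=(D-k)_+,\qquad\xi=e^{D-Y}=\min(e^D,1/\alpha).
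\]
By Markov's inequality, $\PP_x(D\le k/2)\ge1-\sqrt\alpha$. On this event $e^D$ is at least $e^{-B}$ and a fixed factor below the cap. Hence
\begin{equation}\label{eq:slope}
|h_x(u)-1|\ge c\,|u-m(x)|\qquad\text{for }u\in[0,B].
\end{equation}

For any feasible $\bar\xi$, the objective in \eqref{eq:pcvar} is at most $\E_x[\bar\xi(V(x')-Y-\log\bar\xi)]+\E_xY/\alpha$. By Jensen's inequality, the first term is at most $\log\E_xe^{V(x')-Y}=m(x)$. Both bounds are attained at $\xi$. Thus
\begin{equation}\label{eq:saddle}
V(x)=m(x)+\E_xY/\alpha=\E_x[\xi V(x')-\xi\log\xi].
\end{equation}
It follows that $\rho=\mathrm{OCE}_\ell$ for $\ell(u)=e^{\min(u,k)}-1+(u-k)_+/\alpha$, with unique minimizer $m(x)$. In particular, Theorem~\ref{thm:main} applies.

Let $F=\one\{D\ge k/2\}$ and $p(x)=\E_xF$. Since $\xi\log\xi-\xi+1\ge cF$, equation \eqref{eq:saddle} gives
\begin{equation}\label{eq:drift}
\E_x[\xi V(x')]\ge V(x)+c\,p(x).
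\end{equation}

\emph{Estimates of $Y$.} Fix a constant $\delta_0\le\min(1,k/4)$, to be chosen below, and let $\delta_j=2^{-j}\delta_0$. Suppose that $\hat D_j$ is a $\delta_j$-oracle for $D$. We \emph{flag} a sampled transition if $\hat D_0\ge3k/4$. Set $Y_j=(\hat D_j-k)_+$ on flagged transitions and $Y_j=0$ on the others. For the analysis, put $Y_\infty=Y$ and $\delta_\infty=0$. Flagged transitions have $F=1$, and unflagged ones have $Y=0$. Also, $Y_j\ne Y$ implies $D\ge k-\delta_j$. Therefore
\begin{equation}\label{eq:Y}
|Y_j-Y|\le\delta_jF,\qquad(1/\alpha-\xi)\,|Y_j-Y|\le\delta_j^2F/\alpha.
\end{equation}

\emph{The estimator.} At a nonterminal $x$, draw an outer child $x'$ and a Poisson$(1)$ number of inner children $x^1,x^2,\dots$. Using independent oracle invocations for different children, form the weights
\[
A_j=e^{-Y_j(x')}\prod_i\big(1+Y_j(x^i)/\alpha\big).
\]
Round $A_0$ at random to a neighboring integer $\nu$, so that $\nu$ has mean $A_0$. Then define, for all $j$ on the same random tree,
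\[
S_j(x)=\frac{A_j}{A_0}\sum_{i=1}^{\nu}S_j^{(i)}(x'),
\]
where the $\nu$ copies are independent given $x'$. At terminal histories, let $S_j=e^Z\Gamma_j$. Here the $\Gamma_j$ are any random variables with $|\Gamma_j|\le C$ and $|\Gamma_j-\Gamma_\infty|\le C\delta_j$.

\begin{lemma}\label{lem:branch}
If $\delta_0$ is small enough, the following hold from every history.
\begin{enumerate}
\item[(a)] In expectation, the tree has $O(T)$ sampled transitions, $O(1)$ flagged transitions and $O(1)$ terminal nodes.
\item[(b)] $\E S_j^2\le C$ and $\E(S_j-S_\infty)^2\le C\delta_j^2$.
\item[(c)] If all $\Gamma_j=1$, then $|\E S_j-W|\le C\delta_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Poisson product has mean $\exp(\E_xY_j/\alpha)$. With \eqref{eq:saddle}, this gives
\begin{equation}\label{eq:tilt}
\E[A_\infty\mid x']\,W(x')=\xi(x')\,W(x).
\end{equation}
Let $H=W(1+B-V)$, which lies in $[1,(1+B)e^B]$. By \eqref{eq:drift} and \eqref{eq:tilt}, $\E[A_\infty H(x')]\le H(x)-cp(x)$.

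Let $n$ be the number of outer and inner children with $F=1$. It is the sum of independent Bernoulli$(p)$ and Poisson$(p)$ variables, so $\E[C^n\one\{n\ge1\}]=O(p)$ for each fixed $C$. If $n=0$, then $\nu$ and all the $A_j$ equal $1$. In general, $C^{-1}\le A_j\le C^n$ and $|\log A_j-\log A_\infty|\le n\delta_j/\alpha$. So each of the weights
\[
\tilde A=A_j\qquad\text{and}\qquad\tilde A=(1+\delta_0\one\{n\ge1\})\,A_j^2/A_0
\]
satisfies $\E|\tilde A-A_\infty|\le C\delta_0p$, with $C$ independent of $\delta_0$ and $j$. Choose $\delta_0$ so small that $\E[\tilde AH(x')]\le H(x)-cp(x)/2$. Backward induction against a multiple of $H$ then shows, for $f\ge0$ and $a\ge0$, that
\begin{equation}\label{eq:compare}
f\le a\text{ at terminal histories},\quad f(x)\le\E[\tilde Af(x')]+ap(x)\quad\Longrightarrow\quad f\le Ca.
\end{equation}
If $ap(x)$ is replaced by $a$, the conclusion is $f\le CaT$. Taking $\tilde A=A_0$ proves (a).

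The means $\mu_j=\E S_j$ satisfy $\mu_j(x)=\E[A_j\mu_j(x')]$, and $\E|A_j-A_\infty|\le C\delta_jp$. So \eqref{eq:compare} gives $|\mu_j|\le C$ and $|\mu_j-\mu_\infty|\le C\delta_j$. The second moments $s_j=\E S_j^2$ satisfy
\[
s_j(x)=\E\Big[\frac{A_j^2}{A_0^2}\big(\nu s_j(x')+\nu(\nu-1)\mu_j(x')^2\big)\Big]\le\E\Big[\frac{A_j^2}{A_0}s_j(x')\Big]+Cp(x),
\]
so they are bounded. Next,
\[
(S_j-S_\infty)(x)=\frac{A_j}{A_0}\sum_i(S_j-S_\infty)^{(i)}(x')+\frac{A_j-A_\infty}{A_0}\sum_iS_\infty^{(i)}(x').
\]
The last term vanishes if $n=0$, and its second moment is at most $C\delta_j^2p$. On $\{n\ge1\}$, use $(u+v)^2\le(1+\delta_0)u^2+(1+1/\delta_0)v^2$, and expand the first square as before. Then $f=\E(S_j-S_\infty)^2$ satisfies \eqref{eq:compare} with the second weight and $a=C\delta_j^2$. This proves (b).

For (c), let $d=Y_j-Y$. By \eqref{eq:saddle} and \eqref{eq:Y},
\[
\frac{\E[A_jW(x')]}{W(x)}=e^{\E_xd/\alpha}\,\E_x[\xi e^{-d}]=1+\E_x[(1/\alpha-\xi)d]+O(\delta_j^2p)=1+O(\delta_j^2p).
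\]
Now apply \eqref{eq:compare} to $f=|\mu_j-W|$.
\end{proof}

\subsection{Estimation of the Value}

Let $\zeta\le\eps/10$ be the common failure probability of all oracles, and put $L=\log(1/\zeta)$. We use the following form of multilevel Monte Carlo, for accuracies $\delta\ge c\eps$. Suppose that $\Delta_0,\dots,\Delta_n$ satisfy $\E\Delta_j^2\le C4^{-j}$, that $\Delta_j$ has expected cost at most $K4^j$, and that $2^n\le C/\delta$. Average $\lceil C'(n+1)4^{-j}\delta^{-2}\rceil$ copies of each $\Delta_j$, add the averages, and take a median of $O(L)$ repetitions. By Chebyshev's inequality, this is a $\delta/2$-oracle for $\sum_j\E\Delta_j$, with expected cost $O(L^3K\delta^{-2})$.

Let $K(\delta)\ge1$ be such that, for every $\delta'\in[\delta,1]$, we have a $\delta'$-oracle for $V$ with expected cost at most $K(\delta)/\delta'^2$. For any constant $\delta_*$, Theorem~\ref{thm:main} allows $K(\delta_*)\le CLT^{1+\eta}$.

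\emph{From $V$ to $D$.} The integrand of $h_x(u)$ is a Lipschitz function of $V(x')$. We estimate $h_x(u)$ by the multilevel method, where $\Delta_j$ is the difference of the integrand at two successive oracle accuracies on the same child. By \eqref{eq:slope}, an estimate within $c\delta/8$ gives the sign of $u-m(x)$ unless $|u-m(x)|\le\delta/8$. So $O(L)$ bisection steps locate $m(x)$ within $\delta/2$. This yields a $\delta$-oracle for $D$ with expected cost at most $CL^4K(c\delta)\delta^{-2}$.

\emph{From $D$ to $V$.} Take $\Gamma_j=1$, $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. By Lemma~\ref{lem:branch}(c), the bias is at most $\delta/2$ at a level $n$ with $\delta_n\ge c\sqrt\delta$. Lemma~\ref{lem:branch}(b) gives the required second moments. By Lemma~\ref{lem:branch}(a), a sample of $\Delta_j$ needs $O(T)$ invocations of $\hat D_0$, but only $O(1)$ invocations of finer oracles. Since the logarithm is $1$-Lipschitz on $[1,\infty)$, we obtain
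\[
K(\delta)\le CL^8\big(T^{2+\eta}+K(c\sqrt\delta)\big)\qquad\text{for }\delta\le\delta_*.
\]

Choose the constant $\delta_*$ so small that $c\sqrt\delta\ge\delta^{2/3}$ for $\delta\le\delta_*$. The recursion reaches $\delta_*$ after $O(1+\log L)$ steps. Hence
\[
K(c\eps)\le(CL)^{C(1+\log L)}\,T^{2+\eta}\le C\zeta^{-\eta}T^{2+\eta}.
\]
We may assume $\eta\le1/6$, and we take $\zeta=c'(\eps/T)^6$. Every oracle invocation that can fail makes a simulator call of its own. So the probability that some projection is active is at most $C\zeta^{1-\eta}T^{2+\eta}\eps^{-2}$, which is below $1/10$ for small $c'$. The cost is $O(T^{2+7\eta}\eps^{-2-6\eta})$. As $\eta$ is arbitrary, this proves the first part of Theorem~\ref{thm:cvar}.

\subsection{Estimation of the Policy Gradient}

Let $z(x')$ be the score $\partial_\theta\log\pi^\theta$ of the last action in $x'$, so that $\E_xz=0$. Recall that $V(x)=\min_{u\in[0,B]}\{u+\E_x\ell(V(x')-u)\}$, where $\ell$ is $C^1$ and the minimizer is unique. Backward induction, dominated convergence and the envelope theorem show that $V(x)$ is $C^1$ in $\theta$, with a derivative bounded in $x$ and $\theta$, and that
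\[
\partial_\theta V(x)=\E_x\big[\xi\,\partial_\theta V(x')+(\xi+Y/\alpha)z\big].
\]
This is the gradient recursion of \citet{CJ} for \eqref{eq:pcvar}. Since $\E_x\xi=1$, it unrolls to
\[
\partial_\theta V(x_0)=\E\Big[\prod_{t=1}^T\xi(x_t)\ \sum_{t=0}^{T-1}\big(z(x_{t+1})+\E_{x_t}[Yz]/\alpha\big)\Big].
\]

At each terminal node of the branching tree, draw $t$ uniformly from $\{0,\dots,T-1\}$, draw a fresh child $\tilde x$ of the ancestor $x_t$, and set
\[
\Gamma_j=z(x_{t+1})+Y_j(\tilde x)z(\tilde x)/\alpha.
\]
By \eqref{eq:tilt}, $\E S_\infty(x_0)=W(x_0)\,T^{-1}\partial_\theta V(x_0)$. By Lemma~\ref{lem:branch}(b), the bias of $S_n$ is $O(\delta_n)$. We apply the multilevel method with $\delta_n$ of order $\eps$. By Lemma~\ref{lem:branch}(a), the expected cost is at most $CL^8(T^{2+\eta}+K(c\eps))\eps^{-2}$, which is of the same order as before. Dividing by an estimate of $W(x_0)\in[1,e^B]$ completes the proof of Theorem~\ref{thm:cvar}.\qed

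\section{Lower Bounds}\label{sec:lower}

We now examine what happens when Assumption~\ref{ass:main} fails. Failure at first order is handled by a standard argument with a hidden rare event.

\begin{proposition}\label{prop:first}
Suppose that $\lim_{h\downarrow0}\rho(hX)/h>\E X$ for some bounded $X$, as holds for every coherent $\rho\ne\E$. Then $N_\rho(T,B/3)\ge e^{cT}$ for some $c>0$ and all large $T$.
\end{proposition}

\begin{proof}
We may take $X$ centered with $|X|\le1$. A fair sign $R$ dominates $X$ in the convex order, and $\rho(hX)/h$ is nondecreasing in $h$. So there is $a\in(0,1/2]$ with $\rho(hR)\ge2ah$ for all $h>0$. Thus the risk of a fair lottery between $u$ and $v$ is at least $(\frac12+a)u+(\frac12-a)v$.

Let the state record $T$ fair coin tosses. Set $Z=B$ if they agree with a hidden string in at least $(1+a)T/2$ places, and $Z=0$ otherwise. By backward induction and Hoeffding's inequality, $V(x_0)\ge B(1-e^{-a^2T/2})$. For a uniformly random hidden string, each terminal history has nonzero cost with probability at most $e^{-a^2T/2}$. So an algorithm making $N$ calls behaves as it does for $Z\equiv0$, except with probability $Ne^{-a^2T/2}$. For large $T$, success on both instances forces this probability to be at least $1/2$.
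\end{proof}

Failure at second order is more delicate, because the risk premium may still be bounded by a multiple of the variance. Let $\Ber_p$ be a Bernoulli$(p)$ variable. When the limit exists and is finite, define the \emph{local risk aversion}
\[
\gamma(p)=\lim_{h\downarrow0}\frac{2\,(\rho(h\Ber_p)-hp)}{h^2p(1-p)}.
\]
Under Assumption~\ref{ass:main}, it does not depend on $p$.

\begin{theorem}[Unbounded degree]\label{thm:lower}
Suppose that $\gamma(p_0)<\gamma(p_1)$ for some $p_0,p_1\in(0,1)$. Then for every $k$ there is $\eps>0$ such that $N_\rho(T,\eps)\ge T^k$ for all large $T$.
\end{theorem}

\begin{proof}
Choose $a\in(0,B]$ so that $\rho(h\Ber_{p_0})\ne\rho(h\Ber_{p_1})$ for all $h\in(0,a]$. Let $q$ be an increasing affine image of the logistic function, whose range contains $p_0$ and $p_1$ and is bounded away from $0$ and $1$.

For integers $n,d$, we define random trees with a \emph{level} $j$ and a \emph{type} $b\in\{0,1\}$. A tree of level $0$ is a terminal node with total cost $ab$. A tree of level $j+1$ begins with a $d$-ary tree of depth $n$. Each of its edges carries an independent hidden label, distributed as
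\[
\frac{\Ber_{p_b}-p_b}{\sqrt{n\,p_b(1-p_b)}}.
\]
A node at depth $n$ whose labels sum to $S$ has $d$ children. Given the labels, these are roots of independent trees of level $j$, each of type $1$ with probability $q(S)$. In the resulting instance, every transition picks a child uniformly, and the state is the list of child indices. The horizon at level $j$ is $j(n+1)$.

\emph{The two types have different risk.} We claim that there are constants $v_0^j<v_1^j\le v_0^j+a$ such that the value of a tree of level $j$ and type $b$ tends to $v_b^j$ in probability, as $d\to\infty$ and then $n\to\infty$. This is clear for $j=0$.

For $p<p'$, the variable $\Ber_p$ dominates $(p/p')\Ber_{p'}$ in the convex order. Hence, for $h\ge0$,
\begin{equation}\label{eq:lip}
0\le\rho(h\Ber_{p'})-\rho(h\Ber_p)\le h(1-p/p').
\end{equation}
Fix $n$ and let $d\to\infty$. By Hoeffding's inequality and a union bound over polynomially many nodes, the frequencies of labels and types among the children converge to their probabilities, uniformly over nodes. By \eqref{eq:lip} and backward induction, the value converges to that of the Markov chain which draws labels and types with their exact probabilities.

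Consider this chain at level $j+1$. Replacing the values of the subtrees by $v_0^j$ and $v_1^j$ changes its value by $o(1)$ as $n\to\infty$. The value at depth $n$ is then $\Phi(S)$, where
\[
\Phi(s)=v_0^j+\rho\big((v_1^j-v_0^j)\Ber_{q(s)}\big).
\]
This function is nondecreasing and Lipschitz, takes values in $[v_0^j,v_1^j]$, and is not constant by the choice of $a$. By monotonicity and translation invariance, the value at each earlier depth is a nondecreasing function of the partial sum, with the same Lipschitz constant. So each step applies $\rho$ to a variable $u+h\Ber_{p_b}$ with $0\le h\le Cn^{-1/2}$.

Fix $\tau>0$. For large $n$, the risk of every such variable lies between its entropic risks with parameters $\gamma(p_b)\pm\tau$. Entropic risks are monotone and satisfy the tower property. So the value at the root lies between the two numbers $\Ent_{\gamma(p_b)\pm\tau}(\Phi(S))$. By the central limit theorem, it converges to
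\[
v_b^{j+1}=\Ent_{\gamma(p_b)}(\Phi(G)),\qquad G\sim\mathcal N(0,1).
\]
The entropic risk of a nonconstant variable is strictly increasing in its parameter, and the claim follows.

\emph{The two types are hard to tell apart.} The shape of the tree is known, so only terminal costs carry information. We allow the algorithm to query any terminal nodes. For each level $j$ we build a \emph{responder}: a randomized program that answers queries with exactly the law of a tree of type $b$, and may \emph{read} the bit $b$ at some point. We claim that, for either $b$ and any querying strategy,
\begin{equation}\label{eq:read}
\PP(\text{the responder reads }b)\le(Cn^{-1/8})^j\;\E[\text{number of queries}].
\end{equation}
At level $0$, it reads $b$ at the first query.

At level $j+1$, fix $r\le n^{1/8}$ distinct subtrees of level $j$. The probability that they have specified types is $L_b=\E\prod_{i\le r}q_i(S_i)$, where $q_i\in\{q,1-q\}$ and $S_i$ is the sum of the labels above the $i$th subtree. Change the law of the labels from type $0$ to type $1$, one edge at a time. Suppose that $r_e$ of the chosen subtrees lie below the edge $e$. With the other labels fixed, the product is a positive function $f$ of the label on $e$, and $|f^{(i)}|\le(Cr_e)^if$ for $i\le3$. Both label laws have mean $0$, variance $1/n$ and size $O(n^{-1/2})$, and $f$ is comparable to $f(0)$ on their range. By Taylor's theorem, the change multiplies the expectation by $1+O(r_e^3n^{-3/2})$. Since $\sum_er_e^3\le nr^3$, we obtain, for large $n$,
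\[
|\log(L_1/L_0)|\le Cr^3n^{-1/2}\le Cn^{-1/8}.
\]

Types of subtrees can now be supplied on request. For each of the first $n^{1/8}$ requests, the conditional probabilities of type $1$ under $b=0$ and $b=1$, given the earlier answers, differ by $O(n^{-1/8})$. The responder compares a uniform variable with both probabilities, and reads $b$ only if it falls between them. At any later request it reads $b$. With Markov's inequality, it reads $b$ with probability at most $Cn^{-1/8}$ times the expected number of requests.

Queries inside a subtree are passed to that subtree's own responder, which requests its type only when it needs to read it. The interaction has the same law as if all types had been drawn in advance. Given these types, the rest of the system is a querying strategy for any one subtree. Summing \eqref{eq:read} over the subtrees therefore bounds the expected number of requests. This proves \eqref{eq:read} at level $j+1$.

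\emph{Conclusion.} Until $b$ is read, the answers do not depend on it. So the outputs of an algorithm making $N$ calls, under the two types, differ in total variation by at most $(Cn^{-1/8})^jN$. Let $\eps=(v_1^j-v_0^j)/4$, and take $n$ and then $d$ large. An $\eps$-accurate algorithm identifies either type with probability at least $0.7$, so $N\ge0.4\,C^{-j}n^{j/8}$. Take $j>8k$ and $n=\lfloor T/j\rfloor-1$, and add idle periods to reach the horizon $T$.
\end{proof}

\begin{corollary}[Classification of shortfall risk]\label{cor:shortfall}
Let $\rho=\mathrm{SR}_\ell$, where $\ell$ is convex and strictly increasing, and $\ell(u)=b_\pm u+a_\pm u^2/2+o(u^2)$ as $u\to0^\pm$.
\begin{enumerate}
\item[(a)] If $b_+=b_-$ and $a_+=a_-$, then $N_\rho(T,\eps)\le T^{1+o(1)}$ for every $\eps>0$.
\item[(b)] If $b_+=b_-$ and $a_+\ne a_-$, then $\liminf_{T\to\infty}\log N_\rho(T,\eps)/\log T\to\infty$ as $\eps\downarrow0$.
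\item[(c)] If $b_+\ne b_-$, then $N_\rho(T,B/3)\ge e^{cT}$ for all large $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Convexity and strict monotonicity give $b_+\ge b_->0$. If the two slopes agree, we may scale $\ell$ so that they equal $1$. Part (a) then follows from Proposition~\ref{prop:examples} and Theorem~\ref{thm:main}. In (b), expanding the equation $p\ell(h-m)+(1-p)\ell(-m)=0$ gives $\gamma(p)=(1-p)a_++pa_-$, and Theorem~\ref{thm:lower} applies. In (c), a fair sign $R$ satisfies $\rho(hR)/h\to(b_+-b_-)/(b_++b_-)>0$, and Proposition~\ref{prop:first} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

For convex risk measures with a second-order expansion, evaluating a policy in a time-consistent way has the same horizon exponent as evaluating its expected cost. This holds on every state space and without a critic. It fails for all coherent risk measures other than the mean, and it fails as soon as local risk aversion depends on skewness.

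Our results concern growth rates. The constants are very large, and we do not claim that the algorithms are practical as they stand. Theorem~\ref{thm:main} gives no polynomial bound in $1/\eps$, and we obtain one only for the penalized CVaR, at the price of a second factor $T$. In case (b) of Corollary~\ref{cor:shortfall} we prove only a lower bound, and we do not show that Assumption~\ref{ass:main} is necessary for arbitrary convex risk measures. We also use the same one-step risk measure in every period. Finally, we estimate values and gradients of a given policy. Finding a globally optimal policy on an unstructured state space takes exponentially many calls even for the expectation \citep{KMN}.

Two questions seem the most natural to us. The first is whether $T^{1+\eta}\eps^{-2-\eta}$ calls suffice for the penalized CVaR. The second is whether a trained critic can take over the flagging in Section~\ref{sec:cvar}, where only constant accuracy is needed, and so turn the branching estimator into a practical correction for actor-critic methods.

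\begin{thebibliography}{99}\small

\bibitem[Beck et~al.(2020)]{BJK} C.~Beck, A.~Jentzen, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

\bibitem[Ben-Tal and Teboulle(2007)]{BT} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 17(3), 2007.

\bibitem[Beskos et~al.(2006)]{Beskos} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68(3), 2006.

\bibitem[Briand and Hu(2008)]{BH} P.~Briand and Y.~Hu. Quadratic BSDEs with convex generators and unbounded terminal conditions. \emph{Probability Theory and Related Fields}, 141, 2008.

\bibitem[Chen and Goldberg(2018)]{CG} Y.~Chen and D.~A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

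\bibitem[Coache and Jaimungal(2021)]{CJ} A.~Coache and S.~Jaimungal. Reinforcement learning with dynamic convex risk measures. arXiv:2112.13414, 2021.

\bibitem[Coache et~al.(2022)]{CJC} A.~Coache, S.~Jaimungal, and \'A.~Cartea. Conditionally elicitable dynamic risk measures for deep reinforcement learning. arXiv:2206.14666, 2022.

\bibitem[Du et~al.(2023)]{Du} Y.~Du, S.~Wang, and L.~Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. In \emph{International Conference on Learning Representations}, 2023.

\bibitem[F\"ollmer and Schied(2016)]{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.

\bibitem[Gavinsky et~al.(2019)]{GLSS} D.~Gavinsky, T.~Lee, M.~Santha, and S.~Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. In \emph{International Colloquium on Automata, Languages, and Programming}, 2019.

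\bibitem[Giles(2008)]{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Grill et~al.(2019)]{Grill} J.-B. Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos, and M.~Valko. Planning in entropy-regularized Markov decision processes and games. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Horvitz and Thompson(1952)]{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 1952.

\bibitem[Jouini et~al.(2006)]{JST} E.~Jouini, W.~Schachermayer, and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics}, 9, 2006.

\bibitem[Kearns et~al.(2002)]{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.

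\bibitem[Kobylanski(2000)]{Kob} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Annals of Probability}, 28(2), 2000.

\bibitem[Kupper and Schachermayer(2009)]{KS} M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Mathematics and Financial Economics}, 2, 2009.

\bibitem[Machina(1982)]{Machina} M.~J. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50(2), 1982.

\bibitem[Neu and Bart\'ok(2013)]{NB} G.~Neu and G.~Bart\'ok. An efficient algorithm for learning with semi-bandit feedback. In \emph{Algorithmic Learning Theory}, 2013.

\bibitem[Pratt(1964)]{Pratt} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32, 1964.

\bibitem[Rainforth et~al.(2018)]{Rainforth} T.~Rainforth, R.~Cornish, H.~Yang, A.~Warrington, and F.~Wood. On nesting Monte Carlo estimators. In \emph{International Conference on Machine Learning}, 2018.

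\bibitem[Ruszczy\'nski(2010)]{Rus} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 125(2), 2010.

\bibitem[Segal and Spivak(1990)]{SS} U.~Segal and A.~Spivak. First order versus second order risk aversion. \emph{Journal of Economic Theory}, 51(1), 1990.

\bibitem[\c{S}en et~al.(2026)]{Sen} B.~\c{S}en, Y.~Hu, and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

\bibitem[Syed and Wang(2023)]{SW} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Tamar et~al.(2015)]{Tamar} A.~Tamar, Y.~Chow, M.~Ghavamzadeh, and S.~Mannor. Policy gradient for coherent risk measures. In \emph{Advances in Neural Information Processing Systems}, 2015.

\end{thebibliography}

\end{document}
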